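# A Short Analysis of Multi-Agent Learning with Heterogeneous Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that face similar bandit problems can learn faster by pooling their data. Do, Nguyen-Tang and Arora [2023] quantify this gain through a group regret bound for their algorithm H-LinUCB. We give a short, self-contained analysis of that algorithm, in which one inequality treats all epochs and all sample weights alike. The analysis also shows that the published theorem is false as stated: its synchronization threshold is too large for weighted data, and it fails when agents far outnumber rounds. We give counterexamples and correct the inputs. We then prove the claimed bound, with a smaller constant, in every regime of dissimilarity.

## 1 Introduction

Collaboration lets a group of learners share the cost of exploration. When their tasks differ and communication is intermittent, a regret analysis has to handle three things.

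- **Bias.** A sample borrowed from another agent comes from a different reward model.
- **Stale data.** Between synchronizations, no agent sees what the others learn.
- **Weights.** Down-weighting samples limits the bias, but it also slows the shrinking of confidence sets.

Do et al. [2023] study $M$ agents who play $d$-dimensional linear contextual bandits for $T$ rounds, with parameters within distance $\varepsilon$ of each other. Their main result (their Theorem 4.2) asserts that H-LinUCB, with specified inputs, has group regret

$$\mathbb E[\mathcal R(M,T)]\le 320\sqrt2\Big(d\sqrt{MT}+2\min\{\varepsilon dMT,\,dM\sqrt T\}\Big)\log^2(MT).\tag{1}$$

Their proof separates good epochs from bad ones and compares each agent with a fictitious centralized learner. It then separates samples by weight, builds an auxiliary covariance matrix for each class, and applies the elliptical potential lemma in four places.

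**Contributions.**

- First, we replace these steps by one short lemma (Lemma 4.2), which covers both phases of the algorithm. The proof invokes no result from the bandit literature.
- Second, we show that **(1) is false for the published inputs**, so the literal statement cannot be proved. On a one-dimensional instance the regret is at least $MT^{3/4}$, whereas (1) promises $\tilde{\mathcal O}(M\sqrt T)$. The bound also fails for $M\gg T$ (Theorem 4.3).
- Third, we prove (1), with $76$ in place of $320\sqrt2$, for all $d,M,T,\varepsilon$ with $MT\ge2$, after correcting the inputs (Theorem 4.2). The algorithm and its weights are unchanged. If $M\le T$ and $\varepsilon M\tau\le\sqrt d$, where $\tau$ is the collaboration budget, our inputs are exactly the published ones. (For $MT=1$ the right side of (1) is zero.)

## 2 Related work

The optimistic analysis of linear bandits, and the Gaussian mixture argument that we use for the noise, follow Abbasi-Yadkori et al. [2011]. The synchronization rule comes from DisLinUCB [Wang et al., 2020], which is analyzed under the assumption $T>M$. That paper is the source of the good and bad epochs in Do et al. [2023]. We avoid this split, but keep two of its ideas: the rule caps the regret of a single epoch, and it limits the number of epochs. He et al. [2022a] analyze an asynchronous protocol. They point out that the data held by an agent need not fit a fixed filtration. Their bound has an additive term of order $dM$, up to logarithms, as ours does.

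The weights, and the resulting bound on the bias, are due to He et al. [2022b]. An alternative is to leave the data unweighted and enlarge the confidence radius [Zanette et al., 2020, Lattimore et al., 2020]. Dubey and Pentland [2021] and Hsu et al. [2024] likewise treat small heterogeneity as misspecification in cooperative reinforcement learning. Remark 4.1 uses this idea. Huang et al. [2025] obtain matching regret bounds in a different, hierarchical model of heterogeneity.

Potential lemmas for batches of samples are known. For example, Ruan et al. [2021] give one in which each normalized increment has trace at most one. Lemma 4.2 starts from the standard comparison between trace and determinant. What it adds is an interpolation that handles increments of any size together with the weights. We know of no other proof of (1), and of no earlier counterexample to it.

## 3 Preliminaries

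**Multi-Agent Linear Contextual Bandits.** In each round $t\in[T]$, agents $m=1,\dots,M$ act in turn. We call the pair $j=(m,t)$ a *step*, and order steps chronologically. At step $j$, agent $m$ chooses $x_j$ from a decision set $\mathcal D_j\subseteq\mathbb R^d$ and observes $y_j=\langle x_j,\theta_m\rangle+\eta_j$. Decision sets may be infinite and may be chosen adversarially from the past.

**Regret.** The group regret is
$$\mathcal R(M,T)=\sum_j r_j,\qquad r_j=\max_{x\in\mathcal D_j}\langle x-x_j,\theta_m\rangle .$$

**Assumption 3.1.** All parameters and actions have Euclidean norm at most $1$. Given all earlier steps and $x_j$, the noise $\eta_j$ is zero-mean and $1$-sub-Gaussian.

**Definition 3.1.** An instance is *$\varepsilon$-MALCB* if $\|\theta_m-\theta_{m'}\|_2\le\varepsilon$ for all $m,m'$.

Throughout, the instance is $\varepsilon$-MALCB and satisfies Assumption 3.1, and $\varepsilon$ is known.

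**Remark 3.1.** Do et al. [2023] write their filtration round by round. The step-by-step form above is the one their use of the self-normalized inequality requires. Without it, all agents in a round could receive the same noise.

**Notation.** We write $\|x\|_A=\sqrt{x^\top Ax}$ and use $\preccurlyeq$ for the semidefinite order. Logarithms are natural. We put
$$L=\log(1+MT),\qquad \mu=\min\{\varepsilon dMT,\,dM\sqrt T\}.$$

## 4 Main Results

Section 4.1 recalls the algorithm and states the upper bounds. Section 4.2 shows why the inputs must be corrected. All proofs are in the Appendix.

### 4.1 H-LinUCB Algorithm

The following is Algorithm 1 of Do et al. [2023], with their choice $\lambda=1$. We describe it through the set $S_j$ of samples available at step $j$.

> **Algorithm 1 (H-LinUCB).** Inputs: $\tau,\alpha,D,\delta_1,\delta_2$. Start with $t_{syn}=1$. At step $j=(m,t)$:
>
> 1. If $t<\tau$ (*collaboration phase*), $S_j$ consists of all steps up to the last synchronization and the steps of agent $m$ since then. If $t\ge\tau$ (*independent phase*), it consists of the earlier steps of agent $m$ in rounds $\ge\tau$.
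> 2. Form $V_j=I+\sum_{i\in S_j}w_ix_ix_i^\top$, $\ \hat\theta_j=V_j^{-1}\sum_{i\in S_j}w_ix_iy_i$, and $\mathcal C_j=\{\theta:\|\theta-\hat\theta_j\|_{V_j}\le\beta_t\}$.
> 3. Play $x_j$, where $(x_j,\tilde\theta_j)$ maximizes $\langle x,\theta\rangle$ over $\mathcal D_j\times\mathcal C_j$.
> 4. Let $u_j=\|x_j\|_{V_j^{-1}}$. Set $w_j=\min(1,\alpha/u_j)$ if $t<\tau$, and $w_j=1$ otherwise.
> 5. Let $A=I+\sum w_ix_ix_i^\top$, summed over the steps up to the last synchronization. If $t<\tau$ and
> $$(t-t_{syn})\log\frac{\det(V_j+w_jx_jx_j^\top)}{\det A}\ge D,\tag{2}$$
> synchronize all agents and set $t_{syn}=t$.

The radii are
$$\beta_t=\begin{cases}1+\alpha\varepsilon Mt+\sqrt{d\log\frac{1+Mt/d}{\delta_1}},&t<\tau,\\[4pt] 1+\sqrt{d\log\frac{1+t/d}{\delta_2}},&t\ge\tau,\end{cases}$$
and the published inputs are
$$\tau=\min\Big(\Big\lfloor\frac1{2\varepsilon^2}\Big\rfloor,T\Big),\quad \alpha=\frac{\sqrt d}{\varepsilon M\tau},\quad D=\frac{\tau\log(M\tau)}{dM},\quad \delta_1=\delta_2=\frac1{M^2T}.\tag{3}$$
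For $\varepsilon=0$, read $\alpha=\infty$ and $\alpha\varepsilon Mt=\sqrt d\,t/\tau$. If the collaboration phase is empty, then $\alpha$, $D$ and $\delta_1$ play no role.

Synchronizations cut the collaboration phase into *epochs*. Since $u_j\le1$, every weight is at least
$$a=\min(1,\alpha).$$
Call step $j=(m,t)$ *covered* if $\theta_m\in\mathcal C_j$.

**Lemma 4.1** (Confidence Ellipsoid). *Suppose there are always at most $P$ epochs. Then a given collaboration step is uncovered with probability at most $P\sqrt{\delta_1}$, and at most $\sqrt{\delta_1}$ if $D=0$. A given independent step is uncovered with probability at most $\sqrt{\delta_2}$.*

Let $\rho_j=r_j$ on covered steps and $\rho_j=0$ otherwise. Always $r_j\le2$, and on a covered step optimism gives $r_j\le\langle x_j,\tilde\theta_j-\theta_m\rangle\le2\beta_tu_j$. Hence
$$\rho_j\le\min(2,\,2\beta_tu_j).\tag{4}$$
The next lemma sums such bounds. It is deterministic.

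**Lemma 4.2** (Epoch Potential). *Split $N$ steps into consecutive epochs. Let $u_j=\|x_j\|_{V_j^{-1}}$ and $w_j=\min(1,\alpha/u_j)$, with $\alpha\in(0,\infty]$. Let $A_p=I+\sum w_jx_jx_j^\top$, summed over the first $p$ epochs. Suppose that $V_j\succcurlyeq A_{p-1}$ throughout epoch $p$, and that $\log\det A_p\le\Gamma$ for all $p$. If numbers $0\le\rho_j\le2\beta u_j$ sum to at most $H$ in each epoch, then*
$$\sum_j\rho_j\le2\beta\Big(\sqrt{N\Gamma}+\frac\Gamma\alpha\Big)+H\Gamma .$$

The idea is that an epoch with $Q=\sum w_ju_j^2$ has two regret bounds: one from Cauchy–Schwarz, and the cap $H$. We average them with coefficients $1/(1+Q)$ and $Q/(1+Q)$. The average is controlled by $\log(1+Q)$, which is at most the growth of $\log\det A_p$ in that epoch.

Rule (2) supplies the cap, and we obtain a bound for general inputs.

**Theorem 4.1.** *Let $2\le\tau\le T$ and $D>0$. Put $\Gamma=d\log(M\tau)$ and $\beta=\max_{t<\tau}\beta_t$. The collaboration phase has at most $P=1+\sqrt{\tau\Gamma/D}$ epochs, and its expected regret is at most*
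$$2\beta\Big(\sqrt{M\tau\Gamma}+\frac\Gamma\alpha+M\Gamma\sqrt{\frac{2D}{a}}\Big)+4M\Gamma+2M\tau P\sqrt{\delta_1}.$$

The threshold enters the first term as $D/a$, which dictates the correction in the main result.

**Theorem 4.2.** *Let $MT\ge2$. Run Algorithm 1 with the inputs (3), but with $D$ and $\delta_1$ multiplied by $a$. Then*
$$\mathbb E[\mathcal R(M,T)]\le24\big(d\sqrt{MT}+\mu\big)L^2+6dML.\tag{5}$$
*The last term can be dropped if one also sets $D=0$ and starts the independent phase in round $\tau+1$. Making this second change only when both $M>T$ and $\varepsilon T<1$, we have in all cases*
$$\mathbb E[\mathcal R(M,T)]\le76\Big(d\sqrt{MT}+\min\{\varepsilon dMT,\,dM\sqrt T\}\Big)\log^2(MT).\tag{6}$$

**Remark 4.1** (Communication). Multiplying $D$ by $a$ raises the bound on the number of synchronizations from $d\sqrt M$ to $d\sqrt{M/a}$. One can avoid this by dropping the weights instead. Take $\alpha=\infty$, replace $\alpha\varepsilon Mt$ by $\varepsilon\sqrt{Mt}$ in $\beta_t$, and keep the other inputs in (3). Then (5) holds with at most $d\sqrt M$ synchronizations, which is the published communication cost $\mathcal O(M^{1.5}d^3)$. See Appendix A.5.

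### 4.2 Lower bound for the published inputs

**Theorem 4.3.** *There are instances with $d=1$ on which Algorithm 1, with the inputs (3), behaves as follows.*

1. *For an integer $n\ge2$, let $M=n^2$, $T=n^4$ and $\varepsilon=1/(2n^2)$. The regret is at least $n^5=MT^{3/4}$, while the right side of (1) is $\mathcal O(n^4\log^2n)$.*
2. *Let $T=2$ and $\varepsilon=0$. The regret is at least $M$, while the right side of (1) is $\mathcal O(\sqrt M\log^2M)$.*

The first failure comes from the treatment of bad epochs in Appendix A.2 of Do et al. [2023]. There the elliptical potential lemma is applied to $\sum u_j^2$. Because the matrices are updated with weights, that lemma controls only $\sum w_ju_j^2$. The second failure arises because rule (2) with $D>0$ cannot fire in the first round.

## 5 Conclusions

The regret of H-LinUCB can be bounded with a confidence ellipsoid, a cap on the regret of one epoch, and one potential inequality. The rate claimed by Do et al. [2023] holds once the inputs are corrected. Their minimax lower bound does not depend on the step that fails. Lemma 4.2 uses the synchronization rule only through the cap $H$, so it applies equally to other rules that provide such a cap.

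## A Proof of Upper Bound

For a set $S$ of steps, write $V_S=I+\sum_{i\in S}w_ix_ix_i^\top$ and $Z_S=\sum_{i\in S}w_ix_i\eta_i$. The AM–GM inequality for the eigenvalues gives
$$\log\det V_S\le d\log(1+|S|/d).\tag{7}$$

### A.1 Proof of Lemma 4.1

Fix $j=(m,t)$. For $i\in S_j$, write $y_i=\langle x_i,\theta_m\rangle+e_i+\eta_i$. Then $|e_i|\le\varepsilon$, and $e_i=0$ in the independent phase. We have
$$V_j(\hat\theta_j-\theta_m)=-\theta_m+\sum_{i\in S_j}w_ix_ie_i+Z_{S_j}.$$
It suffices to bound the $V_j^{-1}$-norms of these three terms by the corresponding terms of $\beta_t$. The first has norm at most $1$.

*Bias.* Let $t<\tau$ and $i\in S_j$. Then $S_i\subseteq S_j$, so $V_i\preccurlyeq V_j$ and $w_i\|x_i\|_{V_j^{-1}}\le w_iu_i\le\alpha$. Thus the second term has norm at most $\alpha\varepsilon Mt$.

*Noise.* Call a random set $S$ *predictable* if the event $i\in S$ is determined by the steps before $i$. For such $S$ and fixed $v\in\mathbb R^d$, successive conditioning and $w_i^2\le w_i$ give
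$$\mathbb E\exp\Big(\langle v,Z_S\rangle-\tfrac12v^\top(V_S-I)v\Big)\le1 .$$
Averaging over $v\sim\mathcal N(0,I)$ gives $\mathbb E\big[(\det V_S)^{-1/2}\exp(\tfrac12\|Z_S\|^2_{V_S^{-1}})\big]\le1$. By Markov's inequality and (7), except with probability $\sqrt\delta$,
$$\|Z_S\|^2_{V_S^{-1}}\le\log\det V_S+\log\frac1\delta\le d\log\frac{1+|S|/d}{\delta}.$$

In the independent phase, $S_j$ is deterministic and $|S_j|\le t$. In the collaboration phase $|S_j|\le Mt$, and $S_j$ is one of the predictable sets
$$\{i<j:\ i\text{ lies in an epoch before the }p\text{-th, or is played by agent }m\},\qquad 1\le p\le P.$$
A union bound over $p$ finishes the proof. If $D=0$, then $S_j=\{i:i<j\}$ and no union bound is needed. ∎

### A.2 Proof of Lemma 4.2

Put $q_j=w_ju_j^2=\min(u_j^2,\alpha u_j)$, so that $u_j\le\sqrt{q_j}+q_j/\alpha$. Fix an epoch $p$ with $n_p$ steps. Let $Q$ and $R$ be the sums of $q_j$ and $\rho_j$ over it. By Cauchy–Schwarz,
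$$R\le2\beta\big(\sqrt{n_pQ}+Q/\alpha\big).$$

Let $G=A_{p-1}^{-1/2}(A_p-A_{p-1})A_{p-1}^{-1/2}\succcurlyeq0$ and $\Delta_p=\log(\det A_p/\det A_{p-1})$. Since $V_j\succcurlyeq A_{p-1}$, we have $Q\le\operatorname{tr}G$. Since also $1+\operatorname{tr}G\le\det(I+G)$,
$$\frac Q{1+Q}\le\log(1+Q)\le\log\det(I+G)=\Delta_p .$$
Therefore
$$R=\frac{R}{1+Q}+\frac{QR}{1+Q}\le2\beta\,\frac{\sqrt{n_pQ}+Q/\alpha}{1+Q}+\frac{QH}{1+Q}\le2\beta\Big(\sqrt{n_p\Delta_p}+\frac{\Delta_p}\alpha\Big)+H\Delta_p .$$
Sum over $p$, using $\sum n_p=N$, $\sum\Delta_p\le\Gamma$ and Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 4.1

The phase has $M(\tau-1)$ steps, so $\log\det A_p\le\Gamma$ by (7). By construction, $V_j\succcurlyeq A_{p-1}$ in epoch $p$.

*Number of epochs.* Let the synchronizations occur in rounds $t_1,\dots,t_K$, and put $t_0=1$. At the $p$-th one, the numerator in (2) is at most $\det A_p$, so $D\le(t_p-t_{p-1})\Delta_p$. Taking square roots and summing gives $K\sqrt D\le\sqrt{\tau\Gamma}$ by Cauchy–Schwarz. There are at most $K+1\le P$ epochs.

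*Regret of one epoch.* Number the steps of one agent within an epoch as $1,\dots,k$, and suppose $k\ge3$. At its step $k-1$, rule (2) did not fire, and $t-t_{syn}\ge k-2$. By the matrix determinant lemma, the logarithm in (2) at that step equals $\sum_{i\le k-1}\log(1+w_iu_i^2)$. Since $w_iu_i^2\le1$ and $w_i\ge a$, each summand is at least $au_i^2/2$. Hence
$$\Big(\sum_{i\le k-2}u_i\Big)^2\le(k-2)\sum_{i\le k-2}u_i^2\le\frac{2D}a .$$
The last two steps contribute at most $4$ to $\sum\rho_j$, which also settles the case $k\le2$. By (4), we may therefore take
$$H=M\big(4+2\beta\sqrt{2D/a}\big).$$

Lemma 4.2 now bounds $\sum\rho_j$. By Lemma 4.1, uncovered steps add at most $2M\tau P\sqrt{\delta_1}$ in expectation. ∎

### A.4 Proof of Theorem 4.2

Note that $L\ge1$. If $\tau\ge1$, then $\varepsilon^2\tau\le\frac12$, so $\varepsilon dM\tau\le\mu$ and $1/a\le MT$. Thus $1/\delta_1\le(MT)^3$, and the collaboration radii are at most $1+\sqrt d+\sqrt{4dL}\le4\sqrt{dL}$. The independent radii are at most $1+\sqrt{3dL}\le3\sqrt{dL}$.

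*Collaboration phase.* The phase is empty unless $\tau\ge2$. In Theorem 4.1 we have $\Gamma\le dL$ and $D=a\tau\Gamma/(d^2M)$. So $P=1+d\sqrt{M/a}$, and
$$M\Gamma\sqrt{2D/a}\le\sqrt2\,L\sqrt{M\tau\Gamma},\qquad \frac\Gamma\alpha\le\varepsilon\sqrt d\,M\tau L,\qquad P\sqrt{\delta_1}\le\frac{2d}{\sqrt{MT}} .$$
Since $8(1+\sqrt2)+4<24$, the expected regret of this phase is at most
$$24\,d\sqrt{MT}\,L^2+8\mu L^2+4dML.\tag{8}$$

*Independent phase.* If $\tau=T$, the phase is a single round and costs at most $2M$. Otherwise $2\varepsilon^2T>1$, so $dM\sqrt T\le\sqrt2\,\mu$. Apply Lemma 4.2 to each agent, with one step per epoch, $\alpha=\infty$, $H=2$ and $\Gamma=dL$. Including uncovered steps, the expected regret is at most
$$M\big(6d\sqrt T\,L+2dL+2T\sqrt{\delta_2}\big)\le10\,dM\sqrt T\,L\le15\mu L .$$
Adding (8) proves (5).

*The second change.* Now the independent phase is empty if $\tau=T$, and costs at most $15\mu L$ otherwise. Each of the $M\tau$ collaboration steps is its own epoch. Lemma 4.1, and Lemma 4.2 with $H=2$ and $\Gamma=dL$, bound their expected regret by
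$$8d\sqrt{MT}\,L+8\mu L^2+2dL+2\sqrt T\le12\,d\sqrt{MT}\,L^2+8\mu L^2 .$$
So (5) holds without its last term.

Finally, if $M\le T$ or $\varepsilon T\ge1$, then $dM\le d\sqrt{MT}+\mu$. In every case, the expected regret is therefore at most $30(d\sqrt{MT}+\mu)L^2$. Since $L\le\frac{\log3}{\log2}\log(MT)$, this gives (6). ∎

### A.5 Proof of Remark 4.1

In Lemma 4.1, only the bias bound changes. We use the projection bound of Zanette et al. [2020, Lemma 8], whose proof here is one line. If all weights equal $1$ and $\|v\|_{V_j}\le1$, then
$$\Big\langle v,\sum_{i\in S_j}x_ie_i\Big\rangle\le\varepsilon\sqrt{|S_j|}\Big(\sum_{i\in S_j}\langle v,x_i\rangle^2\Big)^{1/2}\le\varepsilon\sqrt{Mt}.$$
So Theorem 4.1 applies with $a=1$, $P=1+d\sqrt M$ and $\beta\le3\sqrt{dL}+\varepsilon\sqrt{M\tau}$. It bounds the expected collaboration regret by
$$19\,d\sqrt{MT}\,L^2+5\varepsilon\sqrt d\,M\tau L^2+4dML,$$
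which is at most (8). The independent phase is unchanged. ∎

## B Proof of Lower Bound

### B.1 Proof of Theorem 4.3

Let every decision set be $\{0,1\}$, let $\theta_m=-1$ for all $m$, and let the noise be zero. This instance is $\varepsilon$-MALCB for every $\varepsilon\ge0$. Action $1$ costs one unit of regret, and it is played whenever $\hat\theta_j+\beta_t/\sqrt{V_j}>0$.

*Part 1.* The inputs (3) are $\tau=n^4$, $\alpha=2/n^4$ and $D=6n^2\log n>4n^2$. Also $\beta_t\ge2$. We show by induction on the steps that, through round $n^3$, every action is $1$, every weight is at most $4/n^4$, and no synchronization occurs.

Consider a step $j$ in round $t\le n^3$. By the induction hypothesis, $V_j\le1+4(t-1)/n^4<4$ and $\hat\theta_j=-1+1/V_j$. Hence $\hat\theta_j+\beta_t/\sqrt{V_j}>0$, and the agent plays $1$. Its weight is at most $\alpha\sqrt{V_j}\le4/n^4$. The left side of (2) is
$$(t-1)\log(V_j+w_j)\le\frac{4t^2}{n^4}\le4n^2<D,$$
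so there is no synchronization. This completes the induction.

The regret is therefore at least $Mn^3=n^5$. The right side of (1) equals $320\sqrt2\,(n^3+n^4)(6\log n)^2$.

*Part 2.* Here $D>0$, while $t-t_{syn}=0$ throughout round $1$. No synchronization occurs in that round, so every agent has $\hat\theta_j=0$ and plays $1$. The regret is at least $M$. The right side of (1) equals $640\sqrt M\log^2(2M)$. ∎

The argument for Part 2 applies to every $D>0$. Even with $D=0$, discarding the data in round $\tau=T$ makes every agent play $1$ in that round. This is why the second change in Theorem 4.2 has both of its parts.
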